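\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\title{Periodic oscillations in the rate-distortion functions of block-independent approximations of aperiodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is proved that the bounded difference between the rate-distortion function of the length-$T$ block-independent approximation of an irreducible, aperiodic Markov chain and $T$ times the rate-distortion function of the chain need not converge as $T\to\infty$. For every $m\ge 2$ there is a chain for which, under Hamming distortion and on an interval of distortion levels, this difference stays close to a non-constant sequence of period $m$. For this chain, the normalized approximations are not eventually monotone, and for some initial distribution the effect of the start has no limit. With a specially chosen distortion measure and distortion level, every periodic sequence occurs asymptotically, up to scale and an additive constant, for a chain with strictly positive transition probabilities, and the initial distribution sets its phase.
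\end{abstract}

\section{Introduction}

Take an irreducible, aperiodic Markov chain on a finite set, with initial distribution $\mu$. Its block-independent approximation of length $T$ emits independent copies of the first $T$ letters of the chain. Let $R^\mu_T$ be the rate-distortion function of this approximation. Agarwal \cite{Agarwal} proved that $\frac1T R^\mu_T(TD)$ converges, for every $\mu$, to the rate-distortion function $R(D)$ of the chain. Whatever the initial distribution contributes is therefore contained in the excess
\begin{equation}\label{excess}
e^\mu_T(D)\triangleq R^\mu_T(TD)-TR(D).
\end{equation}
Does the excess converge? Does the effect of the start, $R^\mu_T(TD)-R^\pi_T(TD)$, where $\pi$ is the stationary distribution, converge? In lossless coding both answers are yes. If $\bar H$ is the entropy rate, then $H(X_1,\dots,X_T)-T\bar H$ converges geometrically fast, and for $\mu=\pi$ the limit is the excess entropy \cite{CF}. One might expect a lossy excess entropy to exist as well.

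It will be proved that both answers are no, even under Hamming distortion. Although the chain is aperiodic, the excess can depend on $T$ modulo any prescribed integer $m$, however large $T$ is. In particular, adding a letter to the block can make the normalized approximation worse infinitely often. The Hamming examples have large alphabets and some zero transition probabilities, and they work on an interval of high distortion levels. A second construction has strictly positive transition probabilities, and works for a specially chosen distortion measure at one distortion level. It produces any prescribed periodic profile, up to scale and an additive constant. Its phase is set by the law of the first letter, although the chain is exactly stationary from the second letter on.

The closest earlier result is that of Wyner and Ziv \cite{WZ}, which for a stationary Markov chain reads
\begin{equation}\label{WZ}
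0\le e^\pi_T(D)\le I(X_1;X_2).
\end{equation}
For positive transition matrices and small Hamming distortion, the Shannon lower bound is tight by Gray's work \cite{Gray}, and then the upper bound in (\ref{WZ}) is an equality. Krishnamachari \cite{K} has recently studied these approximations for binary chains, solving short blocks exactly and examining the limit of the normalized variance of the tilted information. Tasci and Kostina \cite{TK} give an $O(1/T)$ convergence rate for Gaussian autoregressive sources. These results do not decide whether (\ref{excess}) converges in general, and we know of no earlier example in which it does not. The variational formulas used below are classical \cite{Gallager,Blahut}. The constructions borrow three ideas from the theory of spin chains: dimerization \cite{MG}, sites made of two half-bonds \cite{AKLT}, and the parity classes of dimer coverings \cite{Bonesteel}.

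\section{Notation and definitions}

The source and reproduction alphabets are the same finite set $\mathbb X$. As in \cite{Agarwal}, the distortion measure $d:\mathbb X\times\mathbb X\to[0,\infty)$ vanishes exactly on the diagonal, distortion levels are positive, and the transition matrix $P$ is irreducible and aperiodic. The largest value of $d$ is $D_{\max}$. Hamming distortion is $d(x,y)=1$ for $x\ne y$. Logarithms are natural, and $[a,b]$ denotes an interval of integers when it refers to time.

Let $X^T=(X_1,\dots,X_T)$ be the chain started from $X_1\sim\mu$, and put $d^T(x,y)=\sum_{i=1}^T d(x_i,y_i)$. By the rate-distortion theorem for memoryless sources, the block-independent approximation has the rate-distortion function
\[
R^\mu_T(\Delta)=\min\{I(X^T;Y^T)\ :\ E\,d^T(X^T,Y^T)\le\Delta\}.
\]
We write $R(D)=\lim_T\frac1TR^\mu_T(TD)$, which does not depend on $\mu$, and define $e^\mu_T(D)$ by (\ref{excess}).

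For an integer $m\ge2$ and $\beta\in[1,2]$, put
\[
\gamma(h)\triangleq e^{\beta h}-1,\qquad \psi_\beta(h)\triangleq\frac hm\gamma(m)-\gamma(h)\qquad(0\le h\le m),
\]
and extend $\psi_\beta$ with period $m$. On $0\le h\le m$ the function $\psi_\beta$ is concave and vanishes at both ends. Its second differences at $1,\dots,m-1$ are at most $-(e-1)^2<-2$. Hence, for integers $T$,
\begin{equation}\label{psi}
\psi_\beta(T)=0\ \text{ if } m\mid T,\qquad \psi_\beta(T)>1\ \text{ otherwise.}
\end{equation}
Also $\psi_\beta$ is subadditive. Indeed, let $0\le h,h'\le m$. If $h+h'\le m$, then $\psi_\beta(h+h')\le\psi_\beta(h)+\psi_\beta(h')$ by concavity and $\psi_\beta(0)=0$. If $h+h'>m$, apply the same argument to $h\mapsto\psi_\beta(m-h)$.

\subsection{Discussion}

The following picture is only motivation. Let $U_0,U_1,\dots$ be independent fair bits and $X_i=(U_{i-1},U_i)$. Suppose that a reproduction letter names one of the two coordinates and guesses its value, with distortion $1$ for a wrong guess. Two neighbours that guess their common bit share the cost of describing it. It therefore pays to pair off the time instants, and a block of odd length has one instant left over.

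This distortion measure does not satisfy our assumptions, and the effect is fragile. The time axis can be paired off in two ways, and here no source path favours either way. If source paths did favour one or the other, a good reproduction would be expected to switch between them at places dictated by the source, and the parity of $T$ would be forgotten. The main work below is to arrange an exact tie between $m$ such patterns, first under Hamming distortion and then when every source path is possible.

\section{The theorems}

The first theorem is a routine supplement to (\ref{WZ}). It shows that the excess is bounded for every initial distribution.

\begin{thm}\label{T1}
There is a constant $C_P$, depending only on $P$, such that for all $\mu$, $T$ and $D>0$,
\[
|R^\mu_T(TD)-R^\pi_T(TD)|\le C_P\frac{D_{\max}}{D}\log|\mathbb X|.
\]
\end{thm}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

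\begin{thm}\label{T2}
Let $m\ge2$ and $\delta>0$. There are an irreducible, aperiodic finite Markov chain, a number $\kappa>0$ and a non-empty open interval $\mathcal D$ such that the following holds under Hamming distortion. At every $D\in\mathcal D$ the function $R$ is differentiable, $\beta=-R'(D)$ lies in $(1,2)$, and
\[
\limsup_{T\to\infty}\left|e^\pi_T(D)-\kappa\,\psi_\beta(T)\right|\le\kappa\delta .
\]
\end{thm}
The proof is in Section \ref{Pf2}.

\begin{thm}\label{T3}
Take the chain of Theorem \ref{T2} with $\delta=1/3$, Hamming distortion, and any $D\in\mathcal D$.
\begin{enumerate}
\item The excess $e^\pi_T(D)$ has no limit, and for all sufficiently large multiples $T$ of $m$,
\begin{equation}\label{nonmono}
\frac1{T+1}R^\pi_{T+1}((T+1)D)>\frac1TR^\pi_T(TD).
\end{equation}
\item Let $x$ be any state. For at least one of the initial distributions $\mu=\delta_x$ and $\mu=P(x,\cdot)$, the difference $R^\mu_T(TD)-R^\pi_T(TD)$ has no limit.
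\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{T2} and (\ref{psi}),
\begin{equation}\label{gap}
\limsup_{m\mid T}e^\pi_T(D)\le\frac\kappa3,\qquad\liminf_{m\nmid T}e^\pi_T(D)\ge\frac{2\kappa}3 .
\end{equation}
Since $\frac1TR^\pi_T(TD)=R(D)+\frac1Te^\pi_T(D)$, the first part follows.

Put $\nu=P(x,\cdot)$. A deterministic first letter costs neither rate nor distortion, so $R^{\delta_x}_{T+1}=R^\nu_T$. The convex functions $r_T(\cdot)=\frac1TR^\nu_T(T\,\cdot)$ converge pointwise to $R$. For small $s>0$ and large $T$, the difference quotient of $r_T$ over $[D,D+D/T]$ lies between those over $[D-s,D]$ and $[D,D+s]$. It therefore tends to $R'(D)$, and
\[
e^{\delta_x}_{T+1}(D)-e^\nu_T(D)=R^\nu_T(TD+D)-R^\nu_T(TD)-R(D)\longrightarrow DR'(D)-R(D).
\]
If both $e^{\delta_x}_T-e^\pi_T$ and $e^\nu_T-e^\pi_T$ converged, then so would $e^\pi_{T+1}-e^\pi_T$. By (\ref{gap}), this last sequence has upper limit at least $\kappa/3$ and lower limit at most $-\kappa/3$.
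\end{proof}

\begin{thm}\label{T4}
Let $m\ge2$, and let $\varphi:\mathbb Z\to[0,1]$ be any function of period $m$. There are a chain on $(3m+1)^2$ states with all transition probabilities positive, a distortion measure vanishing exactly on the diagonal, a distortion level $D>0$, a number $\kappa>0$, and initial distributions $\mu_0,\dots,\mu_{m-1}$ with $\mu_jP=\pi$, such that as $T\to\infty$,
\[
e^\pi_T(D)=a+\kappa\varphi(T)+o(1),\qquad e^{\mu_j}_T(D)=a_j+\kappa\varphi(T+j)+o(1),
\]
where $a$ and $a_j$ are constants.
\end{thm}
The proof is in Section \ref{Pf4}. Both remaining proofs are carried out at a fixed slope, for which the next section provides the notation.

\section{Further notation}

For $\beta\ge0$ and a distribution $q$ on $\mathbb X^T$, let
\[
F^\mu_T(\beta,q)\triangleq-E\log\sum_yq(y)e^{-\beta d^T(X^T,y)},\qquad F^\mu_T(\beta)\triangleq\min_qF^\mu_T(\beta,q).
\]
It is standard \cite{Gallager,Blahut} that $F^\mu_T(\beta)$ is the minimum of $I(X^T;Y^T)+\beta E\,d^T(X^T,Y^T)$ over all test channels. Thus it is concave in $\beta$, and
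\begin{equation}\label{legendre}
R^\mu_T(TD)=\sup_{\beta\ge0}\,[F^\mu_T(\beta)-\beta TD].
\end{equation}

Every $q$ gives an upper bound on $F^\mu_T(\beta)$. For lower bounds, let $W$ be any positive random variable with finitely many values, defined jointly with the chain. Jensen's inequality, applied to $\sum_yq(y)e^{-\beta d^T(X^T,y)}/W$, gives the usual dual bound
\begin{equation}\label{dual}
F^\mu_T(\beta)\ge-E\log W-\log\max_{y\in\mathbb X^T}E\big[e^{-\beta d^T(X^T,y)}/W\big].
\end{equation}

The following lemma passes from a fixed slope to a fixed distortion level.

\begin{lemma}\label{convert}
Let $g$ be differentiable and strictly concave on a compact interval $\mathcal J\subset(0,\infty)$. Let $\beta_0$ be an interior point with $D\triangleq g'(\beta_0)>0$. Let $h_T$ be continuous functions on $\mathcal J$, periodic in $T$, and let $\rho\ge0$. Suppose that for all large $T$,
\[
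F^\mu_T(\beta)\le Tg(\beta)+h_T(\beta)\quad(\beta\in\mathcal J),\qquad F^\mu_T(\beta_0)\ge Tg(\beta_0)+h_T(\beta_0)-\rho .
\]
Then $R(D)=g(\beta_0)-\beta_0D$, and $-\rho\le e^\mu_T(D)-h_T(\beta_0)\le o(1)$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Put $r=g(\beta_0)-\beta_0D$ and $\Phi_T(\beta)=F^\mu_T(\beta)-\beta TD-Tr$. Then $\Phi_T$ is concave, and $\Phi_T(\beta_0)\ge h_T(\beta_0)-\rho$. On $\mathcal J$,
\[
\Phi_T(\beta)\le h_T(\beta)+T\,[g(\beta)-\beta D-r],
\]
and the bracket is negative except at $\beta_0$, where it is zero. Thus $\Phi_T(\beta_0\pm s)\to-\infty$ for each small $s>0$. By concavity, for large $T$ the supremum of $\Phi_T$ over $\beta\ge0$ is attained within $s$ of $\beta_0$. By (\ref{legendre}),
\[
h_T(\beta_0)-\rho\le R^\mu_T(TD)-Tr\le\max_{|\beta-\beta_0|\le s}h_T(\beta).
\]
Division by $T$ shows that $r=R(D)$. There are only finitely many distinct functions $h_T$, so letting $s\to0$ finishes the proof.
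\end{proof}

\section{Proof of Theorem \ref{T2}}\label{Pf2}

Fix $m$ and put $n=m(m+1)$. The \emph{shapes} are the $m+1$ sets
\[
\sigma_0=\{0,1,\dots,m-1\},\qquad\sigma_k=\{0,m,2m,\dots,m^2\}\setminus\{km\}\quad(1\le k\le m).
\]
A \emph{tile} is an integer translate of a shape. Every tile has $m$ elements and diameter at most $m^2$, and every integer lies in exactly $n$ tiles.

An interval can be partitioned into tiles only if its length is a multiple of $m$. The next lemma says that a random tiling can nevertheless hide this periodicity from anyone who inspects only well-separated tiles.

\begin{lemma}\label{tiling}
There is an integer $\ell\ge1$, depending only on $m$, such that for every $T$ there is a random partition $\mathcal M$ of $\mathbb Z$ into tiles with the following properties.
\begin{enumerate}
\item[(a)] The interval $[1,m\lfloor T/m\rfloor]$ is a union of tiles of $\mathcal M$, and the next $m$ integers form a tile of $\mathcal M$.
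\item[(b)] $\Pr(\tau\in\mathcal M)=1/n$ for every tile $\tau\subset[\ell,T-\ell]$.
\item[(c)] For tiles $\tau$ at pairwise distances greater than $\ell$, the events $\{\tau\in\mathcal M\}$ are mutually independent.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

The proof of the theorem has four steps:
\begin{enumerate}
\item Construct a chain that inspects well-separated tiles.
\item Bound $F^\pi_T$ from above, using the random tiling as the reproduction.
\item Bound $F^\pi_T$ from below, by showing that no reproduction word avoids the cost of an incomplete tile.
\item Apply Lemma \ref{convert}.
\end{enumerate}
Throughout, $\beta\in[1,2]$ and $V$ is a sufficiently large integer. The constants in $O(\cdot)$, and the threshold for $V$, depend only on $m$.

\textbf{Step 1.} Put $\epsilon=1/V$, $G=\ell+m^2$ and $L=G+m^2$. At each time the chain is \emph{idle}, \emph{waiting} or \emph{visible}. If it is idle at time $t$, it remains idle at time $t+1$ with probability $1-\epsilon$. With probability $\epsilon$ it launches a \emph{test} $(\tau,v)$ with \emph{centre} $t+G$. Here $\tau$ is uniform among the $n$ tiles containing $t+G$, and $v$ is independent and uniform on $\{1,\dots,V\}$. Note that $\tau\subset[t+\ell,t+L]$. The test runs as follows.
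\begin{itemize}
\item At the $r$-th smallest element of $\tau$, the chain is in the visible state $(k,r,v)$, where $\sigma_k$ is the shape of $\tau$.
\item At the other times in $[t+1,\max\tau]$ it is waiting. A waiting state records the next visible state and the time remaining until that state.
\item At time $\max\tau+1$ it is idle again.
\end{itemize}
In addition, every idle or waiting state carries a \emph{tag}, drawn afresh at each time, uniformly from $\{1,\dots,V^3\}$. The tags make these states too unlikely to be worth guessing.

Let $\mathbb X$ be the set of states that can occur. Each waiting or visible state determines the rest of its test, apart from the tags, so this is a time-homogeneous Markov chain. It is irreducible because every test returns to the idle states. It is aperiodic because an idle state can repeat. Successive tested tiles are at distance greater than $\ell$. A visible state, together with the time at which it occurs, determines $(\tau,v)$.

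Run the chain in its stationary regime, for all times in $\mathbb Z$. Let $\iota$ be the probability of being idle. A given time is the centre of a test with probability $\iota\epsilon$. A given tile has $m$ possible centres, so it is tested with probability $\iota\epsilon m/n=\iota\epsilon/(m+1)$. Put
\[
\kappa=\frac{\epsilon}{(m+1)V},\qquad\eta=\frac{\gamma(m)}V,\qquad\chi=1+\frac\eta n,\qquad g(\beta)=\beta-\iota\epsilon\log\chi .
\]
Steps 2 and 3 will show that, for a constant $C$ depending only on $m$ and for all $T\ge1$,
\begin{equation}\label{main}
|F^\pi_T(\beta)-Tg(\beta)-\kappa\psi_\beta(T)|\le C\kappa/V.
\end{equation}
Let $M(y)$ be the number of $i\in[1,T]$ with $X_i=y_i$, so that $e^{-\beta d^T(X^T,y)}=e^{-\beta T}e^{\beta M(y)}$.

\textbf{Step 2.} Draw $\mathcal M$ from Lemma \ref{tiling}, and give every tile $\tau$ an independent uniform value $v_\tau\in\{1,\dots,V\}$. For $i\in\tau\in\mathcal M$, let $Y_i$ be the visible state that the test $(\tau,v_\tau)$ would show at time $i$. Let $q$ be the law of $Y^T$.

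Fix a path of the chain. Then $X_i=Y_i$ exactly when $i$ belongs to the tile of a test $(\tau,v)$ on this path with $\tau\in\mathcal M$ and $v_\tau=v$. By property (c),
\[
\sum_yq(y)e^{\beta M(y)}=\prod_{\tau\text{ tested}}(1+u_\tau),\qquad u_\tau\triangleq\frac{\Pr(\tau\in\mathcal M)}V\,\gamma(|\tau\cap[1,T]|).
\]
Therefore
\[
F^\pi_T(\beta,q)=\beta T-\frac{\iota\epsilon}{m+1}\sum_\tau\log(1+u_\tau).
\]
By property (a),
\[
\sum_\tau u_\tau=\frac{\lfloor T/m\rfloor\gamma(m)+\gamma(T\bmod m)}V=(m+1)T\frac\eta n-\frac{\psi_\beta(T)}V .
\]
There are $(m+1)T+O(1)$ tiles that meet $[1,T]$. By property (b), all but $O(1)$ of them have $u_\tau=\eta/n$. For every tile, $u_\tau-\log(1+u_\tau)=O(V^{-2})$. Hence
\[
\sum_\tau\log(1+u_\tau)=(m+1)T\log\chi-\frac{\psi_\beta(T)}V+O(V^{-2}).
\]
Since $\iota\le1$ and $\psi_\beta\ge0$, this proves the upper bound on $F^\pi_T(\beta)$ in (\ref{main}).

\textbf{Step 3.} Put $\chi_i=\chi$ for $i\in[1,T]$ and $\chi_i=1$ otherwise. Let $W$ be the product of $\chi_i$ over the centres $i$ of all tests. Then $E\log W=\iota\epsilon T\log\chi$, and (\ref{dual}) becomes
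\begin{equation}\label{Z}
F^\pi_T(\beta)\ge Tg(\beta)-\max_y\log Z(y),\qquad Z(y)\triangleq E\big[e^{\beta M(y)}/W\big].
\end{equation}

Fix an arbitrary $y\in\mathbb X^T$. Call $i\in[1,T]$ \emph{blank} if $y_i$ is not visible, and let $J$ be the number of blanks. For every other $i$, the pair $(i,y_i)$ determines one test $(\tau,v)$ with $i\in\tau$. The times that determine the same $(\tau,v)$ form a \emph{team}, whose size is denoted by $h(\tau,v)$. A team is \emph{full} if its size is $m$. Define the deficit of $y$ by
\[
Q\triangleq\sum_{\tau,v}\psi_\beta(h(\tau,v))+J\,\frac{\gamma(m)}m .
\]
The team sizes and $J$ add up to $T$, and $\gamma(m)/m\ge\psi_\beta(1)>1$. Subadditivity of $\psi_\beta$ and (\ref{psi}) give
\begin{equation}\label{Q}
Q\ge\psi_\beta(T),\qquad\#\{i\in[1,T]:i\text{ is in no full team}\}\le mQ.
\end{equation}

The test $(\tau,v)$ contributes the factor $e^{\beta h(\tau,v)}$ to $e^{\beta M(y)}$. Given all the tests, the tags are independent, and each blank contributes a factor with conditional mean at most $1+\gamma(1)V^{-3}$. Thus
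\begin{equation}\label{tags}
\log Z(y)\le\log\widetilde Z+O(QV^{-3}),\qquad\widetilde Z\triangleq E\prod_{\text{tests}}\frac{e^{\beta h(\tau,v)}}{\chi_{\text{centre}}}.
\end{equation}

We first compute the mean factor of a test with a given centre. Let $b_\tau=V^{-1}\sum_v\gamma(h(\tau,v))$. Since $\gamma(h)\le h\gamma(m)/m$, we have $0\le b_\tau\le\eta$. A test with centre $i$ has mean factor
\[
\frac1n\sum_{\tau\ni i}\frac{1+b_\tau}{\chi_i}=1+z_i,\qquad z_i=\frac{\zeta_i}{n\chi_i},\qquad\zeta_i\triangleq\sum_{\tau\ni i}b_\tau-\eta\,\mathbf 1_{[1,T]}(i).
\]
In particular, $|z_i|\le\eta\le1$. Summing over $i\in\mathbb Z$ gives
\[
\sum_i\zeta_i=\frac mV\sum_{\tau,v}\gamma(h(\tau,v))-T\eta=-\frac{mQ}V .
\]
A full team adds $\eta$ to $\sum_{\tau\ni i}b_\tau$ at each of its own times $i$, and nothing elsewhere. This cancels the term $-\eta$ at those times exactly. A team of size $h<m$ adds a total of $m\gamma(h)/V\le h\eta$. By (\ref{Q}), it follows that $\sum_i|\zeta_i|\le2\eta mQ$. Since $1/\chi_i=1+O(1/V)$,
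\begin{equation}\label{z}
\epsilon\sum_iz_i=-\kappa Q+O(\kappa Q/V),\qquad\epsilon\sum_i|z_i|=O(\kappa Q).
\end{equation}
The errors here are proportional to $Q$, and do not otherwise grow with $T$.

Next we account for the fact that one test blocks others. Let $U_t$ be the expectation of the product in (\ref{tags}), restricted to tests launched at times $\ge t$, given that the chain is idle at time $t$. Only tests launched in $[1-L,T]$ can have a factor other than $1$. Hence $U_t=1$ for $t>T$, and by convergence to stationarity, $U_t\to\widetilde Z$ as $t\to-\infty$. Conditioning on the next step gives
\[
U_t=(1-\epsilon)U_{t+1}+\frac\epsilon n\sum_{\tau\ni t+G}\frac{1+b_\tau}{\chi_{t+G}}\,U_{\max\tau+1}.
\]
In terms of $\theta_t=U_t/U_{t+1}-1$, this reads
\[
\theta_t=\epsilon z_{t+G}+\frac\epsilon n\sum_{\tau\ni t+G}\frac{1+b_\tau}{\chi_{t+G}}\left(\prod_{s=t+1}^{\max\tau}\frac1{1+\theta_s}-1\right).
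\]
Take $V\ge8L$. Suppose that $|\theta_s|\le2\epsilon$ for all $s>t$. Then $S_t\triangleq\sum_{s=t+1}^{t+L}|\theta_s|\le1/4$, and the product above lies between $1-S_t$ and $1+2S_t$. As $(1+b_\tau)/\chi_{t+G}\le2$,
\begin{equation}\label{theta}
|\theta_t-\epsilon z_{t+G}|\le4\epsilon S_t .
\end{equation}
In particular, $|\theta_t|\le2\epsilon$. By downward induction, (\ref{theta}) holds for all $t$.

Take $t_0$ so negative that $z_{t+G}=0$ for all $t<t_0$, and put $\Theta=\sum_{t\ge t_0}|\theta_t|$, a finite sum. Summing (\ref{theta}) gives $\Theta\le\epsilon\sum_i|z_i|+4\epsilon L\Theta$, and hence $\Theta\le2\epsilon\sum_i|z_i|$. Using (\ref{theta}) once more,
\[
\log U_{t_0}\le\sum_{t\ge t_0}\theta_t\le\epsilon\sum_iz_i+8\epsilon^2L\sum_i|z_i|.
\]
Let $t_0\to-\infty$, and use (\ref{tags}), (\ref{z}) and $V^{-3}=O(\kappa/V)$. For large $V$ we obtain, by (\ref{Q}),
\[
\log Z(y)\le-\kappa Q\,\big(1-O(1/V)\big)\le-\kappa\psi_\beta(T)+O(\kappa/V).
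\]
This holds for every $y$, so (\ref{Z}) completes the proof of (\ref{main}).

\textbf{Step 4.} We have
\[
g'(\beta)=1-\iota\epsilon m\,\frac{e^{m\beta}}{nV-1+e^{m\beta}},
\]
so $g'>0$ and $g''<0$. Let $\mathcal D=\{g'(\beta):1<\beta<2\}$. Apply Lemma \ref{convert} with $h_T(\beta)=\kappa\psi_\beta(T)+C\kappa/V$ and $\rho=2C\kappa/V$. At $D=g'(\beta)\in\mathcal D$ it gives $R(D)=g(\beta)-\beta g'(\beta)$, whence $R'(D)=-\beta$. It also gives
\[
\limsup_{T\to\infty}|e^\pi_T(D)-\kappa\psi_\beta(T)|\le C\kappa/V.
\]
Taking $V\ge C/\delta$ proves the theorem. \qed

\section{Proof of Theorem \ref{T4}}\label{Pf4}

Here every source path is possible, and the tie comes from a geometric identity: all equilateral triangles inscribed in the unit circle have the same first and second moments. The notation of Section \ref{Pf2} is no longer in use.

\textbf{Step 1: the chain.} Let $\omega=\exp(2\pi\sqrt{-1}/(3m))$ and $\mathbb U=\{0\}\cup\{\omega^r:r\in\mathbb Z\}$. Regard $\mathbb U$ as a subset of the Euclidean plane, with inner product $\langle\cdot,\cdot\rangle$. The \emph{type} of $\omega^r$ is $r$ modulo $m$. The three points of each type form an equilateral triangle. Put $k(u,s)=1+\frac12\langle u,s\rangle$. Then, for every type $j$,
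\begin{equation}\label{tie}
\frac13\sum_{s\text{ of type }j}k(u,s)k(u',s)=1+\frac18\langle u,u'\rangle\triangleq c(u,u').
\end{equation}

Let $p(u,u')=c(u,u')^2/N$ be a distribution on $\mathbb U^2$, where $N$ is the normalizing constant. It is symmetric and invariant under simultaneous rotation by $\omega$. Its two marginals are equal to a distribution $p_1$ with mean zero. Let $\mathbb X=\mathbb U^2$, write $X_i=(A_i,B_i)$, and put
\[
P\big((u,v),(u',v')\big)=\frac{p(v,u')}{p_1(v)}\,p_1(v')>0.
\]
The stationary distribution is $\pi=p_1\otimes p_1$. Let $\mu_j=\delta_{\omega^j}\otimes p_1$, so that $\mu_jP=\pi$. Under $\pi$ and under each $\mu_j$, the \emph{bonds} $(B_i,A_{i+1})$, $i<T$, have law $p$, and they, $A_1$ and $B_T$ are all independent.

We have $\sum_{u\in\mathbb U}u=0$ and $\sum_{u\in\mathbb U}\langle u,s\rangle\langle u,t\rangle=\frac{3m}2\langle s,t\rangle$. Expanding the products gives $N=(3m+1)^2+9m^2/128$ and
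\begin{equation}\label{bond}
E\,\frac{k(B_1,t)\,k(A_2,s)}{c(B_1,A_2)}=1-\alpha+\alpha\langle t,s\rangle,\qquad\alpha=\frac{9m^2}{128N}.
\end{equation}
This positive number equals $1$ if $t=s\ne0$, and is less than $1$ otherwise. Choose $\kappa>0$ so small that (\ref{bond}) is at most $e^{-13\kappa}$ unless $t=s\neq0$, and that
\begin{equation}\label{peak}
k(u,s)\le e^{-13\kappa}k(u,u)\qquad\text{whenever }u\ne0\text{ and }s\ne u.
\end{equation}

\textbf{Step 2: the distortion measure.} For non-zero $s,t\in\mathbb U$, define
\begin{align*}
w(s,t)&=\begin{cases}0&\text{if }\operatorname{type}(t)=\operatorname{type}(s)+1,\\-1&\text{otherwise,}\end{cases}
&w(0,t)&=\begin{cases}2&\text{if }\operatorname{type}(t)=1,\\1&\text{otherwise,}\end{cases}\\
w(s,0)&=2-\varphi(\operatorname{type}(s)+1),&w(0,0)&=3.
\end{align*}
For $x=(u,v)$ and $y=(s,t)$, put
\[
K(x,y)=e^{\kappa w(y)}k(u,s)k(v,t),\qquad d(x,y)=\log\frac{K(x,x)}{K(x,y)}.
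\]
Clearly $d(x,x)=0$. Let $y\ne x$. If $y$ differs from $x$ in a non-zero coordinate of $x$, then $d(x,y)\ge13\kappa-4\kappa>0$ by (\ref{peak}). Otherwise $y$ is obtained from $x$ by replacing zeros with non-zero points. This leaves the factors $k$ unchanged and strictly lowers $w$, so again $d(x,y)>0$.

\textbf{Step 3: the lower bound at $\beta=1$.} Let $T\ge2$. If the initial distribution is $\mu=\pi$, put $j=0$, $s_*=0$, $k_*=1$ and $w_*=2$. If it is $\mu=\mu_j$, put $s_*=\omega^j$, $k_*=3/2$ and $w_*=0$. Use (\ref{dual}) with
\[
W=\prod_{i<T}c(B_i,A_{i+1})\Big/\prod_{i\le T}K(X_i,X_i).
\]
For a word $y$ with letters $y_i=(s_i,t_i)$, independence and (\ref{bond}) give
\[
Z(y)\triangleq E\big[e^{-d^T(X^T,y)}/W\big]=E[k(A_1,s_1)]\;e^{\kappa\sum_iw(y_i)}\prod_{i<T}\big(1-\alpha+\alpha\langle t_i,s_{i+1}\rangle\big).
\]
Call $y$ \emph{regular} if $s_1=s_*$, $t_T=0$, and $t_i=s_{i+1}$ is a point of type $j+i$ for every $i<T$. Every regular word has
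\[
Z(y)=Z^*_T\triangleq k_*\,e^{\kappa(w_*+2-\varphi(T+j))}>k_*.
\]
We show that this is the maximum of $Z$.

Count one \emph{fault} for each $i<T$ at which $t_i=s_{i+1}\ne0$ fails. Under $\mu_j$, count one more if $s_1\ne s_*$. Suppose that there are $f\ge1$ faults. A letter with $w>0$ has a zero coordinate, so it is first, last, or adjacent to a faulty bond. There are at most $2+2f\le4f$ such letters, and hence $\sum_iw(y_i)\le12f$. Each fault costs a factor $e^{-13\kappa}$ or smaller, so $Z(y)\le k_*e^{-\kappa f}<Z^*_T$.

Now suppose that there is no fault. Then $\sum_{i<T}w(y_i)$ is an integer not exceeding $w_*$. If it equals $w_*$, then $t_i$ has type $j+i$ for all $i<T$, and so $w(y_T)\le2-\varphi(T+j)$. Otherwise it is at most $w_*-1$, while $w(y_T)\le2\le3-\varphi(T+j)$. In both cases $Z(y)\le Z^*_T$. Therefore
\begin{equation}\label{low}
F^\mu_T(1)\ge\sum_{i\le T}E\log K(X_i,X_i)-(T-1)E\log c(B_1,A_2)-\log Z^*_T .
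\end{equation}

\textbf{Step 4: the upper bound.} Let $q$ be uniform on the regular words. For a regular word,
\[
\prod_{i\le T}K(X_i,y_i)=Z^*_T\prod_{i<T}k(B_i,t_i)k(A_{i+1},t_i),
\]
and under $q$ the points $t_1,\dots,t_{T-1}$ are independent and uniform on their triangles. By the rotation invariance of $p$, the function
\[
\Lambda(\beta)\triangleq E\log\Big(\frac13\sum_{s\text{ of type }r}\big(k(B_1,s)k(A_2,s)\big)^\beta\Big)
\]
does not depend on $r$. Hence
\begin{equation}\label{up}
F^\mu_T(\beta,q)=\beta\sum_{i\le T}E\log K(X_i,X_i)-(T-1)\Lambda(\beta)-\beta\log Z^*_T .
\end{equation}
By (\ref{tie}), this coincides with the right side of (\ref{low}) at $\beta=1$.

Since $X_i\sim\pi$ for $i\ge2$, the right side of (\ref{up}) equals $Tg(\beta)+h_T(\beta)$, where
\[
g(\beta)=\beta E_\pi\log K(X_1,X_1)-\Lambda(\beta),\qquad h_T(\beta)=\Lambda(\beta)+\beta\big(C_\mu+\kappa\varphi(T+j)\big),
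\]
and $C_\mu$ depends on neither $T$ nor $\beta$. The function $\Lambda$ is smooth. It is strictly convex because, with positive probability, the three products in its definition are not all equal. So $g$ is strictly concave. It is also non-decreasing, being the limit of $F^\mu_T(\beta,q)/T$. Thus $D\triangleq g'(1)$ is positive, and it is the same for all the initial distributions considered. Lemma \ref{convert}, with $\beta_0=1$ and $\rho=0$, gives
\[
e^\mu_T(D)=\Lambda(1)+C_\mu+\kappa\varphi(T+j)+o(1),
\]
which proves the theorem. \qed

\section{Positive chains with Hamming distortion?}

Theorems \ref{T2} and \ref{T4} show that neither Hamming distortion nor positivity of $P$ is enough, on its own, to make the excess converge. Whether the two together are enough is not settled here. Both constructions use different reproduction laws that give the same function $x\mapsto\sum_yq(y)e^{-\beta d^T(x,y)}$, apart from end effects, on the possible source paths. When all paths are possible and the distortion is Hamming, this function determines $q$ for every $\beta>0$.

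Monotonicity in $T$ does fail even in this class. In Theorem \ref{T3}, replace $P(x,x')$ by $(1-\lambda)P(x,x')+\lambda\pi(x')$ with $0<\lambda<1$. This matrix is positive and has the same stationary distribution. For fixed $T$ and $D$, the quantity $R^\pi_T(TD)$ is continuous at $\lambda=0$. Indeed, $F^\pi_T(\beta,q)$ is continuous in $\lambda$ uniformly over $q$ and bounded $\beta$, and only bounded $\beta$ matter in (\ref{legendre}), as shown in Appendix \ref{AppA}. Hence, for small $\lambda>0$, the strict inequality (\ref{nonmono}) persists for any prescribed finite number of block lengths.

\section{Recapitulation and research directions}

For an irreducible, aperiodic finite Markov chain, $R^\mu_T(TD)=TR(D)+O(1)$. It was shown that the $O(1)$ term cannot in general be replaced by a constant plus $o(1)$, even under Hamming distortion, and that the part of it due to the initial distribution need not converge either. A chain may forget its start in a single step while its block rate-distortion functions depend on that start, periodically in $T$, for ever.

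Besides the question of the previous section, two others remain. The first is to find the smallest alphabet on which the Hamming excess can fail to converge. The second is whether, for every finite irreducible, aperiodic chain, the excess is a uniform limit of periodic sequences plus a term that tends to zero. If so, the periodic behaviour found here would be essentially the only obstruction to convergence.

\begin{thebibliography}{99}
\bibitem{AKLT} I. Affleck, T. Kennedy, E. H. Lieb and H. Tasaki, ``Rigorous results on valence-bond ground states in antiferromagnets,'' \emph{Phys. Rev. Lett.}, vol. 59, pp. 799--802, 1987.
\bibitem{Agarwal} M. Agarwal, ``Rate-distortion functions of non-stationary Markoff chains and their block-independent approximations,'' arXiv:1803.09871, 2018.
\bibitem{Blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inform. Theory}, vol. 18, pp. 460--473, 1972.
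\bibitem{Bonesteel} N. E. Bonesteel, ``Valence bonds and the Lieb-Schultz-Mattis theorem,'' \emph{Phys. Rev. B}, vol. 40, pp. 8954--8960, 1989.
\bibitem{CF} J. P. Crutchfield and D. P. Feldman, ``Regularities unseen, randomness observed: levels of entropy convergence,'' \emph{Chaos}, vol. 13, pp. 25--54, 2003.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}, Chapter 9. Wiley, 1968.
\bibitem{Gray} R. M. Gray, ``Rate distortion functions for finite-state finite-alphabet Markov sources,'' \emph{IEEE Trans. Inform. Theory}, vol. 17, pp. 127--134, 1971.
\bibitem{K} B. Krishnamachari, ``A block hierarchy for rate-distortion and dispersion of binary Markov sources,'' arXiv:2603.07435, 2026.
\bibitem{MG} C. K. Majumdar and D. K. Ghosh, ``On next-nearest-neighbor interaction in linear chain. I,'' \emph{J. Math. Phys.}, vol. 10, pp. 1388--1398, 1969.
\bibitem{TK} E. Tasci and V. Kostina, ``Dispersion of Gaussian sources with memory,'' arXiv:2602.09176, 2026.
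\bibitem{WZ} A. D. Wyner and J. Ziv, ``Bounds on the rate-distortion function for stationary sources with memory,'' \emph{IEEE Trans. Inform. Theory}, vol. 17, pp. 508--513, 1971.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{T1}}\label{AppA}

Start two copies of the chain from $\mu$ and $\pi$. Run them independently until they meet, and together afterwards. Since $P$ is irreducible and aperiodic, the expected number of times at which they differ is bounded by a constant $C_P$. Changing one letter of $x$ changes $\log\sum_yq(y)e^{-\beta d^T(x,y)}$ by at most $\beta D_{\max}$, for every $q$. Hence
\[
|F^\mu_T(\beta)-F^\pi_T(\beta)|\le C_P\,\beta D_{\max}.
\]
The uniform $q$ shows that $F^\mu_T(\beta)\le T\log|\mathbb X|$ for every $\mu$, and $F^\mu_T(0)=0$. The supremum in (\ref{legendre}) may therefore be restricted to $\beta\le(\log|\mathbb X|)/D$. The theorem follows. \qed

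\section{Proof of Lemma \ref{tiling}}\label{AppB}

The \emph{class} of the tile $\sigma_k+i$ is the pair $(k,\ i\bmod m)$. We first construct a finite tiling in which all classes are equally frequent.

For $0\le s<m^2$, partition $[0,m^2+m-1]$ as follows. One part is the tile $\sigma_0+s$. For each $a\in[0,m-1]$, this tile contains exactly one element $a+km$ of the progression $a,a+m,\dots,a+m^2$, namely the one with $k=\lceil(s-a)/m\rceil$. The other $m$ elements of the progression form another part. This part is the tile $\sigma_k+a$ if $k\ge1$, and the tile $\sigma_m+a+m$ if $k=0$.

As $s$ runs through its $m^2$ values, $s$ takes each residue modulo $m$ exactly $m$ times. So does $k$, for each fixed $a$. Place these $m^2$ partitions side by side, beginning with $s=0$. The result is a tiling of an interval of length $m^2n$ that has exactly $m$ tiles of every class, and whose first $m$ integers form a tile. Remove this first tile, and call the rest a \emph{patch}.

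Divide $\mathbb Z$ into the \emph{cells} $[jm+1,jm+m]$. Each cell is itself a tile. A patch occupies $mn-1$ consecutive cells. A patch and one further cell together contain exactly $m$ tiles of every class.

We now place patches at random. Mark the cells independently with probability $p$. A \emph{run} consists of a marked cell and the unmarked cells that follow it. In each run of at most $r$ cells, place as many disjoint patches as will fit, starting from the left. Leave longer runs empty. Runs have density $p$ per cell, and a run of at most $r$ cells has fewer than $mn$ uncovered cells. The probability that a given cell is uncovered is therefore at most
\[
p\,mn+\Pr(\text{its run has more than }r\text{ cells}).
\]
Choose $p$ small, and then $r$ large, so that this is less than $1/(mn)$. The density of patches per cell then exceeds $1/(mn)$. Retain each patch according to an independent coin attached to its first cell, with the bias chosen to make this density exactly $1/(mn)$. The uncovered cells now have density $1-(mn-1)/(mn)=1/(mn)$. Use each uncovered cell as a tile.

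The law of the resulting tiling of $\mathbb Z$ is invariant under translation by $m$. Patches and uncovered cells have the same density, so every class has density $m/(mn)=1/n$ per cell. There is exactly one tile of each class with its least element in a given cell. Hence every tile is present with probability $1/n$.

Finally, replace every patch that is not contained in $[1,T]$ by its cells, and call the result $\mathcal M$. Property (a) holds, because no remaining patch meets a cell that is not contained in $[1,T]$. The replacement does not affect tiles inside $[1,T]$ that are farther than $m^2n$ from both ends, which gives (b) when $\ell$ is large enough. The event $\{\tau\in\mathcal M\}$ depends only on the marks and coins within a distance of $\tau$ that is bounded in terms of $m$ and $r$. These variables are independent, and $r$ depends only on $m$, so (c) also holds when $\ell$ is large enough. \qed

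\end{document}
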